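\documentclass[10pt,conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\sat}{sat}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\LARGE\bf Gain, Delay, and Memory in Predictive Safety Filters\\ That Leave Safe Paths Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how gently a predictive safety filter can act if it must resolve predicted constraint violations and leave safe nominal paths alone. The setting is a smooth control-affine system with unconstrained inputs, near a nominal path that touches the constraint once, at a contact that the input can influence to first order. There, a correction bounded by a function $\omega$ of the current predicted violation can ensure safety if and only if $\int_0^1 dr/\omega(r)<\infty$. In particular, no locally Lipschitz state feedback suffices. A Lipschitz filter does suffice if it may respond to the violations predicted during the last $\Delta$ time units. We find its exact threshold gain for small violations, which is asymptotic to $1/(e\hat\beta\Delta)$ as $\Delta\to0$, where $\hat\beta$ is the peak sensitivity of the contact to the input. When the predicted violations share an escape direction, explicit filters of both kinds are safe from every state with a safe prediction, for as long as solutions exist. Finally, a finite-dimensional Lipschitz filter that stops acting by the time of contact needs exactly $N$ internal states for $N$ independently initialized encounters.
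\end{abstract}

\section{Introduction}

Safety filters based on Control Barrier Functions (CBFs) alter a nominal control input so that the state stays in a safe set \cite{cbf}. The Predictive CBF (PCBF) of Breeden and Panagou \cite{pcbf} makes this decision by propagating the nominal path over a receding horizon. A notable feature of their analysis is the choice of class-$\mathcal K$ function in the proof of \cite[Thm.~2]{pcbf}. It admits the nominal input whenever the propagated path is safe, even if the clearance is zero. For instance, two cars that will cross an intersection at exactly the required separation are not disturbed.

However, the same filter must fully correct two cars that would miss this separation by a millimeter, and the invariance argument in \cite{pcbf} assumes that it does so with a locally Lipschitz control law. This raises the question of the present paper: \emph{how small can the response to a small predicted violation be, if safe predictions receive no response?}

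Intuitively, a Lipschitz law that vanishes on safe predictions shrinks a violation at most exponentially, so some of it is left when the cars meet. A law that responds to an older and larger violation can instead overshoot into safety. We make this precise at a \emph{graze}, i.e., a nominal path with a single contact with the constraint that the input can influence to first order. For smooth systems with unconstrained inputs, the results are the following.
\begin{itemize}
\item Theorem~\ref{thm:graze} gives an exact integral test for passing a graze with a response bounded in terms of the current violation. It also gives the threshold gain $L^*$ when the response may be held for a time $\Delta>0$. The lower bounds apply to all filters, including discontinuous and sampled ones, and no relative degree is assumed.
\item Theorem~\ref{thm:global} gives explicit filters that are safe from every state with a safe prediction, while solutions exist, provided a common escape direction is available. Theorem~\ref{thm:sharp} shows that the worst graze determines the threshold gain for such global safety. It concerns time-invariant systems with a compact obstacle of relative degree one, whose safe predictions have at most one contact, always sensitive to the input.
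\item Theorem~\ref{thm:states} considers finite-dimensional Lipschitz filters that finish correcting by the time of contact. Exactly $N$ internal states are needed for $N$ independently initialized encounters, whereas one delay line serves any number.
\end{itemize}
As a consequence, there are linear systems for which a proportional filter is unsafe at every gain, but is safe at large gains once its measurement is delayed (Section~\ref{sec:satellite}).

The closest recent design is that of Vats, Xia, and Figueroa \cite{vats}, whose filter is inactive whenever the nominal rollout is safe. Their rollout certificate covers those states, while unsafe rollouts receive a recovery condition with linear gain. Our concern is whether recovery finishes in time. Smooth or continuous filters are constructed in \cite{smooth,infinite}, and filters with added dynamics in \cite{integral,filtered,flow}. To our knowledge, these works neither require all safe nominal paths to be preserved nor bound the gain or memory that this would take. Polyakov and Krstic \cite{polyakov} use non-Lipschitz filters to let integrator chains reach the boundary in finite time, and Konda, Ames, and Coogan \cite{konda} relate barrier conditions to scalar comparison equations. Our integral test is Osgood's classical one, applied to the predicted violation.

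Several other ideas are borrowed. That delay permits finite-time convergence with Lipschitz feedback is known in stabilization \cite{karafyllis,zhou}. The constant $1/e$ and the ratio arguments in Lemmas~\ref{lem:compare}--\ref{lem:threshold} come from oscillation theory \cite{koplatadze,gyori}. The contribution here is to show that one scalar delay equation gives the optimum over all filters for a nonlinear safety problem. Theorem~\ref{thm:states} is motivated by the observation of Landauer and Bennett that a reversible machine must store what it would otherwise erase \cite{landauer,bennett}. It differs from the topological obstructions in \cite{kvalheim,desa}, which concern the existence of safe feedback rather than controller dimension.

Section~\ref{sec:prelim} collects the scalar lemmas and the model. Section~\ref{sec:main} states and proves the theorems. Section~\ref{sec:cases} works out two examples analytically, and Section~\ref{sec:conclusion} concludes.

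\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm, $r^+=\max\{r,0\}$, and $\sat$ for the projection of $\reals$ onto $[-1,1]$. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero. If $z$ is continuous on an interval starting at $t_1$, and $\Delta\ge0$, let
\[
z_\Delta(t)\triangleq\max\{z(s)\mid \max\{t_1,t-\Delta\}\le s\le t\}.
\]
For $\Delta>0$ and continuous $a:[t_1,t_2]\to[0,\infty)$, let $w[a]$ be the solution on $[t_1,t_2]$ of
\begin{equation}
\dot w(t)=-a(t)w(t-\Delta),\qquad w(t)=1\ \text{ for }t\le t_1. \label{eq:dde}
\end{equation}
Extending $a$ by zero extends $w[a]$ by constants. With this convention, Gronwall's inequality shows that $a\mapsto w[a]$ is continuous from $L^1$ to the uniform norm. We begin with a comparison principle.

\begin{lemma}\label{lem:compare}
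Let $z$ be absolutely continuous on $[t_1,t_2]$ with $z(t_1)>0$, and let $w=w[a]$.

\emph{a)} If $w>0$ and $\dot z\ge-az_\Delta$ almost everywhere (a.e.) on $\{z>0\}$, then $z>0$.

\emph{b)} If $z>0$ and $\dot z\le-az_\Delta$ a.e., then $w>0$.
\end{lemma}
\begin{proof}
Work on a compact initial interval where both functions are positive. Let $R=z_\Delta/z$, $\tilde R=w_\Delta/w$, and
\[
(\Gamma R)(t)=\exp\int_{\max\{t_1,t-\Delta\}}^t a(s)R(s)\,ds .
\]
Since $w$ is nonincreasing there, $\dot w/w=-a\tilde R$ and $\tilde R=\Gamma\tilde R$. In a), integrating $-\dot z/z\le aR$ gives $R\le\Gamma R$. Hence
\[
(R-\tilde R)^+(t)\le C\int_{t_1}^t(R-\tilde R)^+(s)\,ds
\]
for some $C$, and $R\le\tilde R$ by Gronwall's inequality. Thus $\dot z/z\ge\dot w/w$ and $z\ge z(t_1)w$, so $z$ has no first zero. In b), we have $R\ge\Gamma R$, and the same argument gives $\tilde R\le R$ and $w\ge z/z(t_1)$. So $w$ has no first zero.
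\end{proof}

Now let $\beta:[0,T]\to[0,\infty)$ be continuous with $\hat\beta\triangleq\max\beta>0$. Write $w_L=w[L\beta(T-\cdot)]$ and define
\begin{equation}
L^*(\beta,\Delta)\triangleq\inf\{L\ge0\mid w_L\text{ has a zero in }[0,T]\}. \label{eq:Lstar}
\end{equation}

\begin{lemma}\label{lem:threshold}
The number $L^*=L^*(\beta,\Delta)$ satisfies the following.

\emph{a)} $w_L>0$ on $[0,T]$ if and only if $L<L^*$. Also, $L^*\le1/\int_I\beta$ for every interval $I\subseteq[0,T]$ of length at most $\Delta$, so $L^*$ is finite. If $\Delta\ge T$, then $L^*=1/\int_0^T\beta$.

\emph{b)} If $L>L^*$, then $\min w_{L'}<0$ for some $L'\in(L^*,L)$.

\emph{c)} $e\hat\beta\Delta L^*>1$, and $e\hat\beta\Delta L^*\to1$ as $\Delta\to0$.
\end{lemma}
\begin{proof}
The proof is in the appendix.
\end{proof}

\subsection{Nominal Paths and Predicted Violations}

The plant is
\begin{equation}
\dot x=f(t,x)+g(t,x)u,\qquad u=\mu(t,x)+v, \label{eq:model}
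\end{equation}
with $x\in\reals^n$, nominal law $\mu$, and a measurable, locally bounded correction $v\in\reals^m$. A state is \emph{safe} if $h(t,x)\le0$. Throughout, $f,g,\mu,h$ are smooth, and nominal solutions ($v=0$) exist for all future time. Following \cite{pcbf}, let $p(\tau;t,x)$ be the nominal path from $(t,x)$, and fix a horizon $T>0$. Define
\begin{align*}
y(\tau;t,x)&\triangleq h(\tau,p(\tau;t,x)),\\
b(\tau;t,x)&\triangleq\partial_xy(\tau;t,x)\,g(t,x).
\end{align*}
For fixed $\tau$, the prediction $y$ is constant along nominal solutions. Hence, as in the proof of \cite[Lemma~3]{pcbf}, every solution of \eqref{eq:model} satisfies
\begin{equation}
\frac{d}{dt}\,y(\tau;t,x(t))=b(\tau;t,x(t))\,v(t)\quad\text{a.e.} \label{eq:sens}
\end{equation}
The \emph{predicted violation} is the locally Lipschitz function
\begin{equation}
V(t,x)\triangleq\max_{\tau\in[t,t+T]}y(\tau;t,x)^+ .
\end{equation}
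We call $(t,x)$ \emph{clear} if $V(t,x)=0$. Along a solution, we abbreviate $V(t,x(t))$ to $V(t)$. A clear state need not stay clear, because new violations enter at the end of the horizon.

\section{Transparent Safety Filters}\label{sec:main}

We first formalize the problem (Section~\ref{sec:defs}) and solve it for one encounter (Section~\ref{sec:one}). We then treat arbitrary clear initial states (Section~\ref{sec:all}) and finite-dimensional memory (Section~\ref{sec:states}).

\subsection{Transparency and Grazing Paths}\label{sec:defs}

A \emph{filter} is any causal rule that generates $v$.

\begin{definition}\label{def:transparent}
Let $\omega\in\mathcal K$ and $\Delta\ge0$. A filter is \emph{$(\omega,\Delta)$-transparent} if there is $r_0>0$ such that every closed-loop solution satisfies
\begin{equation}
\|v(t)\|\le\omega(V_\Delta(t)) \label{eq:transparent}
\end{equation}
for a.e.\ $t$ with $V_\Delta(t)\le r_0$. We call $\Delta$ the \emph{hold time}. If $\omega(r)=Lr$, we say that the filter has \emph{gain} $L$.
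\end{definition}

That is, the filter is silent once its predictions have been safe for a time $\Delta$, and $\omega$ bounds its response to small violations. Its response to large violations is unrestricted. For example, a zero-order-hold correction with $\|v\|\le LV$ at the samples has gain $L$, with the sampling period as hold time.

\begin{definition}\label{def:graze}
A \emph{graze} is a nominal solution $\bar x$ on $[t_a,t_b+T]$ such that 1) $h(t,\bar x(t))\le0$, with equality at exactly one time $\tau_*$, 2) $t_a+T<\tau_*<t_b$, and 3) the \emph{authority}
\[
\beta(s)\triangleq\|b(\tau_*;\tau_*-s,\bar x(\tau_*-s))\|,\qquad s\in[0,T],
\]
is not identically zero. A filter \emph{passes} the graze if, from every $x(t_a)$ sufficiently close to $\bar x(t_a)$, closed-loop solutions exist on $[t_a,t_b]$ and all of them are safe.
\end{definition}

All these initial states are clear, and the tangency may have any order. Condition 3) implies $\partial_xh(\tau_*,\bar x(\tau_*))\ne0$. Since $\partial_xp$ is invertible, it follows that
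\begin{equation}
\partial_xy(\tau_*;t,\bar x(t))\neq0,\qquad t\in[t_a,\tau_*]. \label{eq:gradient}
\end{equation}

By a \emph{tube} we mean a set $\{(t,x)\mid t\in[t_a,t_b],\ \|x-\bar x(t)\|\le\delta\}$ with $\delta>0$. Along a solution $x(t)$, define
\begin{equation}
z(t)\triangleq\max_{\tau\in[t,t_b+T]}y(\tau;t,x(t))^+\ \ge V(t), \label{eq:z}
\end{equation}
and let $\bar b(t)\triangleq b(\max\{t,\tau_*\};t,\bar x(t))$. The next lemma makes the problem scalar without requiring the maximizer in \eqref{eq:z} to be unique or continuous.

\begin{lemma}\label{lem:tube}
For every $\eta>0$ there is a tube in which $y(\tau;t,x)\ge0$ with $\tau\in[t,t_b+T]$ implies
\begin{equation}
|\tau-\tau_*|<\eta,\qquad\|b(\tau;t,x)-\bar b(t)\|\le\eta. \label{eq:localize}
\end{equation}
Along solutions in this tube, $z$ is absolutely continuous, and
\begin{equation}
|\dot z-\bar bv|\le\eta\|v\| \label{eq:zdot}
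\end{equation}
at a.e.\ $t$ with $z(t)>0\ge h(t,x(t))$.
\end{lemma}
\begin{proof}
Otherwise, \eqref{eq:localize} fails along a sequence $(\tau_j,t_j,x_j)$ converging to some $(\tau,t,\bar x(t))$ with $\tau\ge t$ and $h(\tau,\bar x(\tau))\ge0$. Then $\tau=\tau_*$, and continuity gives \eqref{eq:localize} for large $j$, a contradiction.

The function $z$ is a Lipschitz function of $(t,x(t))$. Consider a time at which $z$ is differentiable, \eqref{eq:model} holds, and $z>0\ge h$. Any maximizer $\tau$ in \eqref{eq:z} exceeds $t$. Thus $z(s)\ge y(\tau;s,x(s))$ for $s$ near $t$, with equality at $t$. The two derivatives agree, so \eqref{eq:sens} and \eqref{eq:localize} give \eqref{eq:zdot}.
\end{proof}

\subsection{The Threshold for One Encounter}\label{sec:one}

\begin{theorem}\label{thm:graze}
Consider a graze with authority $\beta$.

\emph{i)} Some $(\omega,0)$-transparent filter passes it if and only if $\int_0^1dr/\omega(r)<\infty$.

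\emph{ii)} Fix a hold time $\Delta>0$. No filter with gain $L<L^*(\beta,\Delta)$ passes the graze, and for every $L>L^*(\beta,\Delta)$ some filter with gain $L$ does.

In both cases, the passing filter can be taken as $v(t)=\omega(V_\Delta(t))d(t)$, with $d$ smooth and $\|d\|\le1$. In ii), this filter is a locally Lipschitz function of the state history.
\end{theorem}
\begin{proof}
\emph{Necessity.} Suppose that a transparent filter passes the graze, and that either $\Delta=0$ and the integral diverges, or $\Delta>0$ and $\omega(r)=Lr$ with $L<L^*$. In both cases $\int_0^1dr/\omega=\infty$. Fix a small $\eta$, so that
\[
t_a<t_1\triangleq\tau_*-T-\eta,\qquad t_2\triangleq\tau_*+\eta<t_b .
\]
Shrink the tube of Lemma~\ref{lem:tube} so that $V\le r_0$ in it. By \eqref{eq:gradient}, there are initial states arbitrarily close to $\bar x(t_a)$ with $z(t_a)>0$.

We first check that their solutions stay in the tube. While they do, \eqref{eq:transparent} and \eqref{eq:zdot} give $\dot z\le C\omega(Z)$ a.e., where $Z(t)=\max_{s\le t}z(s)$ and $C$ is a constant. By Bihari's inequality,
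\[
\int_{z(t_a)}^{Z(t)}\frac{dr}{\omega(r)}\le C(t_b-t_a).
\]
So $Z$ and $v$ tend to zero uniformly as $x(t_a)\to\bar x(t_a)$. By Gronwall's inequality, solutions that start close enough never leave the tube.

On $[t_a,t_1]$, \eqref{eq:localize} gives $V=0$. Hence $v=0$ there, and $z$ is a positive constant. On $[t_1,t_2]$, a.e.\ where $z>0$,
\begin{equation}
\dot z\ge-(\|\bar b\|+\eta)\,\omega(z_\Delta). \label{eq:lower}
\end{equation}
If $\Delta=0$, then \eqref{eq:lower} bounds $\int_{z(t)}^{z(t_1)}dr/\omega$, so $z$ cannot reach zero. If $\Delta>0$, let $a_\eta=L(\|\bar b\|+\eta)$ on $[t_1,t_2]$. As $\eta\to0$, it converges in $L^1$ to the function $L\beta(\tau_*-\cdot)$ on $[\tau_*-T,\tau_*]$. Since $L<L^*$, we may choose $\eta$ at the outset so that $w[a_\eta]>0$. Lemma~\ref{lem:compare}a then shows that $z$ stays positive. In either case $z(t_2)>0$, which contradicts \eqref{eq:localize}.

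\emph{Sufficiency.} Let $\mathcal O=\{t\in(\tau_*-T,\tau_*)\mid\bar b(t)\ne0\}$, which is open and nonempty. Choose $c\in(0,1)$ and a nonzero smooth $\psi:\reals\to[0,1]$ with compact support in $\mathcal O$. Set
\begin{equation}
d(t)=-\psi(t)\,\bar b(t)^{\mathrm T}/\|\bar b(t)\| \label{eq:d}
\end{equation}
on $\mathcal O$, and $d=0$ elsewhere. Now let $[t_1,t_2]$ be the convex hull of the support of $\psi$. Take $\eta$ so small that $t_2<\tau_*-\eta$, $\tau_*+\eta<t_1+T$, and $\eta\le(1-c)\|\bar b\|$ on that support. In the tube, we then have $h<0$ on $[t_a,t_2]$ and $V=z$ on $[t_1,t_2]$. For any input $v=\lambda d$ with $\lambda(t)\ge0$, \eqref{eq:zdot} gives
\begin{equation}
\dot z\le-c\,\psi\|\bar b\|\lambda\quad\text{a.e.\ on }\{z>0\}\cap[t_1,t_2]. \label{eq:upper}
\end{equation}
Outside $[t_1,t_2]$ the motion is nominal, so $z$ is nonincreasing throughout. Taking $\lambda=\omega(V_\Delta)$ gives $\|v\|\le\omega(z(t_a))$. Solutions, which exist locally by continuity of the filter, therefore stay in the tube if they start close enough. It remains to show that $z(t_2)=0$, since the rest of the motion is then nominal and safe.

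In i), this follows from \eqref{eq:upper} as soon as $\int_0^{z(t_a)}dr/\omega\le c\int\psi\|\bar b\|$. In ii), take $L'$ from Lemma~\ref{lem:threshold}b and set $c=L'/L$. Choose $\psi$ so close in $L^1$ to the indicator of $\mathcal O$ that $w[L'\psi\|\bar b\|]$ takes a negative value. If $z(t_2)>0$, then $z>0$ and $\dot z\le-L'\psi\|\bar b\|z_\Delta$ on $[t_1,t_2]$, contradicting Lemma~\ref{lem:compare}b.
\end{proof}

That is, without a hold time, every response $\omega(r)=r^\gamma$ with $0<\gamma<1$ is sufficient, but a response of order $r\log(1/r)$ is not. With a hold time, a linear response is sufficient, and Lemma~\ref{lem:threshold}c gives the necessary condition
\begin{equation}
L\,\Delta\,\hat\beta>1/e,
\end{equation}
in which the constant cannot be improved. The theorem does not decide the case $L=L^*$.

\begin{corollary}\label{cor:lipschitz}
No feedback $u(t,x)$ that equals $\mu$ at clear states and is locally Lipschitz in $x$, locally uniformly in $t$, passes a graze.
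\end{corollary}
\begin{proof}
Let $\zeta(t)=\partial_xy(\max\{t,\tau_*\};t,\bar x(t))^{\mathrm T}$. By \eqref{eq:gradient} and the compactness argument of Lemma~\ref{lem:tube}, there are $c>0$ and a tube in which $y(\tau;t,x)\ge0$ implies $\partial_xy(\tau;t,x)\zeta(t)\ge c$. In a smaller tube, the state $x-V(t,x)\zeta(t)/c$ is therefore clear. The Lipschitz property then gives $\|v\|\le LV$ in that tube for some $L$. The necessity proof above uses \eqref{eq:transparent} only inside a tube, so it applies.
\end{proof}

With the class-$\mathcal K$ function chosen in the proof of \cite[Thm.~2]{pcbf}, the PCBF quadratic program returns $\mu$ at clear states. Thus, near a graze, that program cannot be both locally Lipschitz and safe. Corollary~\ref{cor:lipschitz} says nothing against tunings that disturb paths of small positive clearance.

\begin{remark}
Memory cannot make the closed loop differentiable. Suppose that a filter with unique solutions passes a graze and preserves safe nominal paths. The map $x(t_a)\mapsto h(\tau_*,x(\tau_*))$ has a local maximum at $\bar x(t_a)$. Along the ray in the direction $-\zeta(t_a)$, nearby paths are safe, so this map equals $y(\tau_*;t_a,\cdot)$ and has nonzero slope. It is therefore not differentiable at $\bar x(t_a)$.
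\end{remark}

\subsection{Safety from Every Clear State}\label{sec:all}

The direction \eqref{eq:d} is tailored to one path. To handle arbitrary conflicts, including head-on ones, we assume that one input direction reduces all the violations in a shallow prediction.

\begin{assumption}\label{as:escape}
There are $\epsilon\in(0,\infty]$, a locally Lipschitz $d(t,x)$ with $\|d\|\le1$, and a continuous $\beta_0:[0,T]\to[0,\infty)$, positive on $(0,T]$, such that
\[
b(\tau;t,x)\,d(t,x)\le-\beta_0(\tau-t)
\]
whenever $\tau\in[t,t+T]$ and $0<y(\tau;t,x)\le V(t,x)<\epsilon$.
\end{assumption}

Let $\chi(r)=\min\{1,(4r-1)^+\}$, and consider the filter
\begin{align}
v(t)&=\big[\omega(V_\Delta(t))+\kappa(t,x)\big]\,d(t,x), \label{eq:filter}\\
\kappa(t,x)&\triangleq\chi\Big(\frac{V(t,x)}{\epsilon}\Big)\frac{\big(\partial_\tau y(t+T;t,x)\big)^+}{\beta_0(T)}, \nonumber
\end{align}
with $\kappa=0$ if $\epsilon=\infty$. The term $\kappa$ limits the depth of violations entering the horizon. It vanishes for $V\le\epsilon/4$, so \eqref{eq:filter} is $(\omega,\Delta)$-transparent. The filter is continuous, and it is locally Lipschitz when $\omega$ is linear.

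\begin{theorem}\label{thm:global}
Let Assumption~\ref{as:escape} hold, along with one of the following.

\emph{i)} $\Delta=0$ and $\int_0^\epsilon dr/\omega(r)\le\int_0^T\beta_0$.

\emph{ii)} $\Delta>0$ and $\omega(r)=Lr$ with $L\ge L^*(\beta_0,\Delta)$.

\emph{iii)} $0<\Delta<T$, $\omega(r)=Lr$ with $L\ge L^*(\beta_0|_{[0,T-\Delta]},\Delta)$, and $V_\Delta(t)$ in \eqref{eq:filter} is replaced by $V(t-\Delta)$, where $V=0$ before the initial time.

Then every solution of \eqref{eq:model}, \eqref{eq:filter} from a clear state $(t_0,x_0)$ is safe for as long as it exists.
\end{theorem}
\begin{proof}
First, we show that $V(t)\le\epsilon/2$ when $\epsilon$ is finite. Consider a time at which $V(t)$ is differentiable, \eqref{eq:model} holds, and $\epsilon/2<V(t)<\epsilon$. Let $t+s$ be a maximizer defining $V(t)$. Since $V(t')\ge y(t'+s;t',x(t'))$ with equality at $t'=t$, we have $\dot V=\partial_\tau y+bv$ at this maximizer. If $s<T$, both terms are nonpositive. If $s=T$, then $bv\le-\beta_0(T)\kappa\le-\partial_\tau y$. So $\dot V\le0$, which proves the bound.

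Second, suppose that $h(\tau,x(\tau))>0$ for some $\tau$. Let $z(t)=y(\tau;t,x(t))$ on $[\max\{t_0,\tau-T\},\tau]$, so that $z\le V$, and let $\lambda\ge0$ be the bracket in \eqref{eq:filter}. By \eqref{eq:sens},
\begin{equation}
\dot z=\lambda\,bd\le-\beta_0(\tau-t)\,\lambda\le0\quad\text{a.e.\ on }\{z>0\}. \label{eq:track}
\end{equation}
Since $z(\tau)>0$, the function $z$ is positive and nonincreasing on its whole interval. As $(t_0,x_0)$ is clear, this forces $\tau-T>t_0$.

Finally, we derive a contradiction. In i), $\lambda\ge\omega(z)$, so
\[
\int_0^T\beta_0\le\int_{z(\tau)}^{z(\tau-T)}\frac{dr}{\omega(r)}<\int_0^\epsilon\frac{dr}{\omega(r)},
\]
contrary to the hypothesis. In ii), $\lambda\ge Lz_\Delta$ on $[\tau-T,\tau]$. Lemmas~\ref{lem:compare}b and~\ref{lem:threshold}a then give $L<L^*(\beta_0,\Delta)$, again a contradiction. In iii), $\lambda(t)\ge Lz(t-\Delta)\ge Lz_\Delta(t)$ on $[\tau-T+\Delta,\tau]$, and the same lemmas apply on that interval.
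\end{proof}

Since $\epsilon$ can always be decreased, case i) covers every $\omega$ allowed by Theorem~\ref{thm:graze}. Case ii) attains the least possible gain whenever some graze has authority $\beta_0$.

\begin{remark}
Assumption~\ref{as:escape} holds on short horizons under a uniform relative degree $\ell$. Suppose that the data are time-invariant, write $F=f+g\mu$, and let $\mathcal L$ denote the Lie derivative. Suppose that $\mathcal L_g\mathcal L_F^jh\equiv0$ for $j<\ell-1$, that $\|\mathcal L_g\mathcal L_F^{\ell-1}h\|\ge c>0$, and that $\|\partial_s^\ell b(s;0,x)\|\le C$ for all $x$ and $s\in[0,T]$. Let $d$ be the unit vector opposite to $(\mathcal L_g\mathcal L_F^{\ell-1}h)^{\mathrm T}$. If $CT<\ell c$, Taylor's formula gives the assumption with $\epsilon=\infty$ and $\beta_0(s)=s^{\ell-1}(c-Cs/\ell)/(\ell-1)!$.
\end{remark}

When the authority varies between paths, the single bound $\beta_0$ can be conservative. For compact obstacles of relative degree one, the next result removes this loss under a unique-contact condition.

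\begin{theorem}\label{thm:sharp}
Suppose that the data are time-invariant, that nominal solutions exist for all $t\in\reals$, and that $\{h\ge0\}$ is compact. Suppose that for every clear $x$, the function $y(\cdot;0,x)$ has at most one zero $s\in[0,T]$, and that $b(s;0,x)\ne0$ at this zero. Fix a hold time $\Delta>0$ and let
\[
\bar L\triangleq\sup\{L^*(\beta,\Delta)\mid\beta\text{ is the authority of a graze}\},
\]
with $\sup\emptyset=0$. Then $\bar L<\infty$. No filter with gain $L<\bar L$ is safe for all future time from every clear state. For every $L>\bar L$, some locally Lipschitz filter \eqref{eq:filter} with gain $L$ is.
\end{theorem}
\begin{proof}
The claim for $L<\bar L$ follows from Theorem~\ref{thm:graze}. The set $K=\{x\mid\max_{s\in[0,T]}y(s;0,x)\ge0\}$ is compact, being the image of $[-T,0]\times\{h\ge0\}$ under the nominal flow. On its compact subset $K_0=K\cap\{V=0\}$, the zero $s(x)$ is unique and hence continuous. Thus $b_0(x)=b(s(x);0,x)$ is continuous and bounded away from zero. Every authority is at least $\min_{K_0}\|b_0\|$, so $\bar L<\infty$ by Lemma~\ref{lem:threshold}a.

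Let $L>\bar L$ and $c\in(\bar L/L,1)$. Extending and mollifying $-b_0^{\mathrm T}/\|b_0\|$ gives a smooth, compactly supported $d$ with $\|d\|\le1$ and $-b_0d>c\|b_0\|$ on $K_0$. By compactness, there is a constant $\beta_0>0$ such that, for all small $\epsilon$,
\[
-bd\ge c\|b\|\ge\beta_0\quad\text{whenever }0<y\le V<\epsilon .
\]
So Assumption~\ref{as:escape} holds. Solutions under \eqref{eq:filter} exist for all future time, because they are nominal outside the support of $d$.

Suppose that this filter is unsafe for a sequence $\epsilon_j\to0$. The first two steps of the proof of Theorem~\ref{thm:global} do not use the size of $L$. After a time shift, they give solutions $x_j$ on $[-T,0]$ along which $V\le\epsilon_j/2$ and $z_j(t)=y(0;t,x_j(t))>0$, with
\begin{equation}
\dot z_j\le-c\|b_j\|\lambda_j,\qquad \lambda_j\ge\max\{\|v_j\|,L(z_j)_\Delta\}. \label{eq:seq}
\end{equation}
Here $b_j(t)=b(0;t,x_j(t))$. Then $x_j(t)\in K$ and $\int\|v_j\|\le\epsilon_j/\beta_0\to0$. A subsequence therefore converges uniformly to a nominal solution $\bar x$ that is clear on $[-T,0]$ and has $h(\bar x(0))=0$.

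Since $\bar x(-T)$ and $\bar x(0)$ are clear, $h(\bar x(\cdot))$ has no other zero in $[-T,T]$. Hence $\bar x$ extends to a graze, with some authority $\beta$, and $\|b_j(t)\|\to\beta(-t)$ uniformly. As $cL>L^*(\beta,\Delta)$, Lemma~\ref{lem:threshold}b gives $L'<cL$ such that $w[L'\|b_j\|]$ takes a negative value for large $j$. This contradicts \eqref{eq:seq} and Lemma~\ref{lem:compare}b.
\end{proof}

That is, the threshold gain is the largest of a family of scalar thresholds. We emphasize that this is the gain for small violations. Approaching it may require a small $\epsilon$, in which case $\kappa$ is steep.

\subsection{Finite-Dimensional Memory}\label{sec:states}

A delay line is infinite-dimensional, so it is natural to try to replace it by a few integrators. Fix a graze and consider $N$ successive \emph{encounters}. In encounter $i$, the plant is restarted at time $t_a$ from a state $x_i$ and runs until $t_b$ under
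\begin{equation}
\dot\xi=A_i(t,x,\xi),\qquad v=B_i(t,x,\xi),\qquad\xi\in\reals^q. \label{eq:dynamic}
\end{equation}
The maps $A_i,B_i$ are continuous and locally Lipschitz in $(x,\xi)$. The state $\xi$ starts from a fixed value and is carried from each encounter to the next. The restarts model, for example, the arrival of a new vehicle with its own relative state.

We say that the filter \emph{handles} the encounters if, for all $x_1,\dots,x_N$ near $\bar x(t_a)$, solutions exist and in each encounter
\begin{enumerate}
\item the solution is safe,
\item $v\equiv0$ if the nominal path from $x_i$ is safe on $[t_a,t_b+T]$,
\item $v=0$ on $[\tau_*,t_b]$.
\end{enumerate}

\begin{theorem}\label{thm:states}
Some filter \eqref{eq:dynamic} handles $N$ encounters with a given graze if and only if $q\ge N$.
\end{theorem}
\begin{proof}
Suppose that $q\ge N$. Use $c,\psi,d,z,t_1,t_2$ from the sufficiency proof of Theorem~\ref{thm:graze}, and let $\phi=k\psi\|\bar b\|$, with $k$ so large that $c\int\phi>\pi/2$. Start from $\xi=0$. In encounter $i$, set $\dot\xi_i=\phi V$ and $v=k\xi_id$, and freeze the other components. Conditions 2) and 3) hold. In the tube, $z$ is nonincreasing and $0\le\xi_i\le z(t_a)\int\phi$, so nearby solutions stay in the tube. If $z>0$ on $[t_1,t_2]$, then \eqref{eq:upper} shows that $R=\xi_i/z$ satisfies $\dot R\ge c\phi(1+R^2)$ with $R(t_1)=0$. This gives $\arctan R(t_2)>\pi/2$, which is impossible. Hence $z(t_2)=0$, and 1) holds.

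Conversely, suppose that a filter with $q\le N-1$ handles $N$ encounters. We will find two different runs that end in the same state. Choose a linear $\Pi:\reals^n\to\reals^{n-1}$ such that $(h(\tau_*,\cdot),\Pi)$ is injective near $\bar x(\tau_*)$. For
\[
(\theta,\lambda)\in Q\triangleq\big([-\delta,\delta]^n\big)^N\times[-2,2]^N,
\]
consider the two runs with initial states
\[
x_i^\pm=\bar x(t_a)+(\lambda_i\pm1)\theta_i,\qquad i=1,\dots,N.
\]
Let $X_i^\pm$ be the plant states at $\tau_*$ in encounter $i$, and let $\xi^\pm$ be the filter states after the last encounter. These are continuous in $(\theta,\lambda)$, and $X_i^\pm=\bar x(\tau_*)$ at $\theta=0$ by 2). For small $\delta$, all $X_i^\pm$ thus lie in the neighborhood of injectivity. Let $D_i=h(\tau_*,X_i^+)-h(\tau_*,X_i^-)$, and let $\Phi:Q\to\reals^{nN+q}$ have the components
\[
\lambda_i-\sat(\lambda_i+D_i),\quad\Pi(X_i^+-X_i^-),\quad\xi^+-\xi^- .
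\]
Negating $(\theta,\lambda)$ exchanges the two runs, so $\Phi$ is odd. The Borsuk--Ulam theorem states that a continuous odd map from the $j$-sphere to $\reals^{j'}$, with $j'\le j$, has a zero \cite{matousek}. The boundary $\partial Q$ is radially homeomorphic to a sphere of dimension $nN+N-1\ge nN+q$. Hence $\Phi$ vanishes at some $(\theta,\lambda)\in\partial Q$. At this point all $|\lambda_i|\le1$, so $\theta\ne0$.

We claim that every $D_i=0$. This is immediate if $|\lambda_i|<1$. If $\lambda_i=1$, then $\Phi=0$ gives $D_i\ge0$. On the other hand, $x_i^-=\bar x(t_a)$, so $h(\tau_*,X_i^-)=0$ by 2), and $D_i\le0$ by 1). The case $\lambda_i=-1$ is symmetric.

It follows that $X_i^+=X_i^-$ for all $i$. By 3), the two runs have the same plant state at the end of every encounter. They also have the same final filter state. Solutions of Lipschitz differential equations are unique backward in time, so the runs agree throughout encounter $N$. Their filter states then agree at the end of encounter $N-1$, and so on. Thus $2\theta_i=x_i^+-x_i^-=0$ for all $i$, a contradiction.
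\end{proof}

That is, each encounter folds unsafe paths onto safe ones, and a Lipschitz differential equation must spend one state to keep them apart. In contrast, the filter of Theorem~\ref{thm:graze}ii satisfies 1)--3) for any number of encounters when $t_b\ge\tau_*+\Delta$, because its stored values are all zero again by $t_b$. Condition 3) is used essentially. We make no claim about filters that reset their state, or that steer back after the contact.

\section{Case Studies}\label{sec:cases}

\subsection{Vehicles at an Intersection}

Consider the two-car model of \cite[Sec.~IV-A]{pcbf} with perpendicular lanes. With positions $r\in\reals^2$, it reads $\ddot r=u$ and $\mu=k(\nu-\dot r)$, where $k\ge0$ and $\nu\ne0$. Let $h=\rho-\|r\|$, smoothed on $\|r\|<\rho/2$ without dropping below $\rho/2$. Write $\sigma(s)=\int_0^se^{-ks'}ds'$. The position predicted a time $s$ ahead is
\[
\hat r(s)=r+\sigma(s)\dot r+(s-\sigma(s))\nu ,
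\]
and $b=-\sigma(s)\hat r(s)^{\mathrm T}/\|\hat r(s)\|$ outside the smoothed region. Tangent lines traversed at velocity $\nu$ are grazes, and every graze has authority $\beta=\sigma$.

To verify Assumption~\ref{as:escape}, suppose that $D\triangleq\|\nu\|(T-\sigma(T))<\rho/2$, and take $\epsilon<\min\{\rho/2,\rho-2D\}$. Let $a$ be the point of the segment $\{r+\sigma(s)\dot r\mid s\in[0,T]\}$ nearest to the origin. If $V\le\epsilon$, then $\|a\|\ge\rho-\epsilon-D$, and
\[
\hat r(s)^{\mathrm T}a/\|a\|\ge\|a\|-D\ge\rho-\epsilon-2D .
\]
Also, $\|\hat r(s)\|<\rho$ wherever $y>0$. The direction $a/\|a\|$ is continuous on the closed set $\{V\le\epsilon\}$, so it has uniform smooth approximations $d$ with $\|d\|\le1$. Decreasing $\epsilon$, we obtain Assumption~\ref{as:escape} with $\beta_0=c\sigma$ for any $0<c<1-2D/\rho$. The input \eqref{eq:filter} grows at most linearly in $\dot r$, so solutions exist for all future time.

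By Theorems~\ref{thm:graze} and~\ref{thm:global}, the threshold gain for safety from every clear state lies between
\[
L^*(\sigma,\Delta)\quad\text{and}\quad L^*(\sigma,\Delta)/(1-2D/\rho).
\]
For coasting cars ($k=0$), we have $D=0$, and the bounds coincide at every horizon. The threshold is then $2/T^2$ for $\Delta\ge T$, and is asymptotic to $1/(eT\Delta)$ as $\Delta\to0$. For $\Delta=T/2$, integrating \eqref{eq:dde} gives $w_L(T)=1-\frac12LT^2+\frac7{384}L^2T^4$, and
\[
L^*=\frac{96-8\sqrt{102}}{7\,T^2}\approx\frac{2.17}{T^2}.
\]
Thus, halving the hold time from $T$ to $T/2$ costs less than $9\%$ in gain, while no finite gain works without a hold time.

\subsection{Satellite Cross-Track Motion}\label{sec:satellite}

Linearized cross-track motion about a circular orbit of rate $\Omega$ obeys $\ddot r=-\Omega^2r+u$ with $r\in\reals$. Let $\mu=0$, let $h=r-\rho$ with $\rho>0$, and let $T<\pi/\Omega$. The path $r=\rho\cos\Omega t$ is a graze. At every state, $b=\beta(\tau-t)$ with $\beta(s)=\sin(\Omega s)/\Omega$. Assumption~\ref{as:escape} therefore holds with $d=-1$, $\epsilon=\infty$, and $\beta_0=\beta$.

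Consequently, $u=-LV_\Delta(t)$ is safe from every clear state if and only if $L\ge L^*(\beta,\Delta)$, and no other filter with this hold time achieves a smaller gain. Moreover, the globally Lipschitz law
\[
u(t)=-L\,V(t,x(t))
\]
is unsafe from some clear state for every $L>0$, by Corollary~\ref{cor:lipschitz}. For any $\Delta\in(0,T)$, its delayed version
\[
u(t)=-L\,V(t-\Delta,x(t-\Delta))
\]
is safe from every clear state once $L\ge L^*(\beta|_{[0,T-\Delta]},\Delta)$, by Theorem~\ref{thm:global}iii.

\section{Conclusion}\label{sec:conclusion}

We have quantified the cost of leaving safe predictions alone. Near a graze, a filter without a hold time needs a response $\omega$ with $1/\omega$ integrable at zero, while a filter with a hold time needs only a finite gain, whose threshold is set by a scalar delay equation. Both constructions extend to all clear states when an escape direction exists. Replacing the delay by Lipschitz internal dynamics costs one state per encounter if corrections must end by the contact. These results assume an exact model and do not address input bounds or deadlock. The threshold gain for paths with several contacts that call for conflicting corrections remains open.

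\begin{thebibliography}{99}
\bibitem{cbf} A.~D. Ames, S.~Coogan, M.~Egerstedt, G.~Notomista, K.~Sreenath, and P.~Tabuada, ``Control barrier functions: Theory and applications,'' in \emph{Proc. European Control Conf.}, 2019.
\bibitem{pcbf} J.~Breeden and D.~Panagou, ``Predictive control barrier functions for online safety critical control,'' arXiv:2204.00208, 2022.
\bibitem{vats} A.~Vats, T.~Xia, and N.~Figueroa, ``A reachability-based safety certificate for dynamical system motion policies,'' arXiv:2609.38421, 2026.
\bibitem{smooth} M.~H. Cohen, P.~Ong, G.~Bahati, and A.~D. Ames, ``Characterizing smooth safety filters via the implicit function theorem,'' arXiv:2309.12614, 2023.
\bibitem{infinite} M.~H. Cohen, P.~Ong, P.~Mestres, and A.~D. Ames, ``Safety filtering with an infinite number of constraints,'' arXiv:2604.15477, 2026.
\bibitem{integral} A.~D. Ames, G.~Notomista, Y.~Wardi, and M.~Egerstedt, ``Integral control barrier functions for dynamically defined control laws,'' arXiv:2006.16936, 2020.
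\bibitem{filtered} S.~Liu, W.~Xiao, and C.~A. Belta, ``Safety-critical control with guaranteed Lipschitz continuity via filtered control barrier functions,'' arXiv:2503.23267, 2025.
\bibitem{flow} A.~Safari and J.~B. Hoagg, ``Predicted-flow control barrier functions for real-time safe optimal control,'' arXiv:2606.00297, 2026.
\bibitem{polyakov} A.~Polyakov and M.~Krstic, ``Finite- and fixed-time nonovershooting stabilizers and safety filters by homogeneous feedback,'' arXiv:2202.07717, 2022.
\bibitem{konda} R.~Konda, A.~D. Ames, and S.~Coogan, ``Characterizing safety: Minimal control barrier functions from scalar comparison systems,'' \emph{IEEE Control Syst. Lett.}, vol.~5, 2021.
\bibitem{karafyllis} I.~Karafyllis, ``Finite-time global stabilization by means of time-varying distributed delay feedback,'' \emph{SIAM J. Control Optim.}, vol.~45, 2006.
\bibitem{zhou} B.~Zhou, W.~Michiels, and J.~Chen, ``Fixed-time stabilization of linear delay systems by smooth periodic delayed feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~67, 2022.
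\bibitem{koplatadze} R.~G. Koplatadze and T.~A. Chanturiya, ``Oscillating and monotone solutions of first-order differential equations with deviating argument,'' \emph{Differ. Uravn.}, vol.~18, 1982.
\bibitem{gyori} I.~Gy\H{o}ri and G.~Ladas, \emph{Oscillation Theory of Delay Differential Equations}. Oxford Univ. Press, 1991.
\bibitem{landauer} R.~Landauer, ``Irreversibility and heat generation in the computing process,'' \emph{IBM J. Res. Dev.}, vol.~5, 1961.
\bibitem{bennett} C.~H. Bennett, ``Logical reversibility of computation,'' \emph{IBM J. Res. Dev.}, vol.~17, 1973.
\bibitem{kvalheim} M.~D. Kvalheim and D.~E. Koditschek, ``Necessary conditions for feedback stabilization and safety,'' arXiv:2106.00215, 2021.
\bibitem{desa} M.~de Sa and A.~D. Ames, ``Topological obstructions to the existence of control barrier functions,'' arXiv:2603.18422, 2026.
\bibitem{matousek} J.~Matou\v{s}ek, \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.
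\end{thebibliography}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
Write $a=L\beta(T-\cdot)$. Note that $w_L$ is nonincreasing whenever it is nonnegative.

\emph{Part a:} If $w_L>0$ and $0\le L'\le L$, then Lemma~\ref{lem:compare}b with $z=w_L$ gives $w_{L'}>0$. The set of $L\ge0$ with $w_L>0$ also contains zero and is relatively open, so it equals $[0,L^*)$. If $w_L>0$ and $0\le s_2-s_1\le\Delta$, then $w_L(t-\Delta)\ge w_L(s_1)$ on $[s_1,s_2]$. Hence
\[
0<w_L(s_2)\le w_L(s_1)\Big(1-\int_{s_1}^{s_2}a\Big),
\]
which gives the upper bound on $L^*$. If $\Delta\ge T$, then $w_L(t)=1-\int_0^ta$, which gives the formula.

\emph{Part b:} Otherwise, for each $L'\in(L^*,L)$, the function $w_{L'}$ is nonnegative, nonincreasing, and has a zero. So $w_{L'}(T)=0$ on this interval of gains. But integrating \eqref{eq:dde} over successive intervals of length $\Delta$ shows that $w_{L'}(T)$ is a polynomial in $L'$, and its value at $L'=0$ is $1$.

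\emph{Part c:} Let $L=1/(e\hat\beta\Delta)$ and $z(t)=e^{-t/\Delta}$. Then $z_\Delta\le ez$, so $\dot z\le-az_\Delta$. By Lemma~\ref{lem:compare}b, $L<L^*$.

For the limit, fix $k>1/e$ and let $L=k/(\hat\beta\Delta)$. There are $c\in(1/e,k)$ and an interval $[s_1,s_2]\subseteq[0,T]$ of positive length, both independent of $\Delta$, on which $a\ge c/\Delta$. Suppose that $w=w_L>0$, and let $R(t)=w(t-\Delta)/w(t)\ge1$. For $t\ge\Delta$ we have $R(t)=\exp\int_{t-\Delta}^taR$. Using $e^r\ge er$, induction gives
\begin{equation}
R\ge(ec)^j\quad\text{on }[s_1+j\Delta,s_2]. \label{eq:growth}
\end{equation}
On the other hand, for $t\in[s_1+\Delta/2,s_2]$,
\[
w(t-\tfrac\Delta2)\ge\int_{t-\Delta/2}^ta(s)w(s-\Delta)\,ds\ge\tfrac c2\,w(t-\Delta).
\]
Let $t$ be the midpoint of $[s_1,s_2]$. For small $\Delta$, applying this inequality at $t$ and at $t+\Delta/2$ gives $R(t)\le4/c^2$. Since $ec>1$, this contradicts \eqref{eq:growth} once $\Delta$ is small enough. Thus $\hat\beta\Delta L^*\le k$ for all small $\Delta$, and $k>1/e$ was arbitrary.
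\end{proof}

\end{document}
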